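\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}

\begin{document}
\title{Universal polynomial-size codes\\ for quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the superposition and Marton inner bounds for finite-dimensional
classical-quantum broadcast channels are attained by codes that are both
universal and efficient. Fix the auxiliary random variables, and let $\eps$ be
the gap to the Marton region with a common message. The block length and the
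sizes of the encoding circuit and of the quantum decoding circuits are
polynomial in $1/\eps$, and the average error probability is at most
$2^{-1/\eps}$. The circuits depend on the channel only through its dimensions
and lower bounds on four mutual informations. The outputs may be mixed and
noncommuting. We deduce this from a coding theorem of the same kind for any
fixed pattern of superposition and binning, with any number of receivers. The
degree of the polynomial depends on the dimensions. We prove that the circuits
exist, but do not bound the time needed to find them.
\end{abstract}

\section{Introduction}

Can the receivers of a quantum broadcast decode at the rates promised by
information theory if their computers are of polynomial size and nobody knows
the channel exactly? Savov and Wilde \cite{SW} proved that the rates of
superposition coding \cite{Cover} and of Marton coding \cite{Marton} are
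achievable over classical-quantum (c-q) broadcast channels. Their decoders are
square-root measurements over exponentially many random codewords, built for
one known channel. We remove both of these restrictions at once.

Earlier work on the rates includes \cite{YHD,RSW}. The Marton region with a
common message was obtained by Hirche and Morgan \cite{HM} for binary
auxiliary variables and by Sen \cite{Sen} in general. Ding \emph{et al.}\
\cite{DGHW} proved a multiparty packing lemma. Huang, Liu and Liu \cite{HLL}
showed that Marton's bound applied to two channel uses can exceed the
single-letter bound. Universal codes are known for point-to-point c-q channels
\cite{Hayashi}, for superposition coding \cite{BJS}, and for
entanglement-assisted broadcast \cite{WMT}. These coding theorems do not come
with efficient decoders.

For classical outputs, polar codes \cite{Arikan} reach Marton's region
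efficiently \cite{MHSU}. Polar codes for c-q channels \cite{WG,HM} call for
collective Helstrom measurements, whose implementation was raised as a problem
in \cite{WLH}. Belief propagation with quantum messages solves that problem for
symmetric pure-state channels and their heralded mixtures \cite{Renes,PR,MPPR}.
For general outputs one can concatenate an outer code with a short random code
decoded by brute force. At gap $\eps$, this bounds the circuit size only by an
exponential in a power of $1/\eps$.

In Section~\ref{sec:general} we prove a coding theorem for any fixed pattern of
superposition and binning (Theorem~\ref{thm:general}). One encoder, and one
decoder for each set of auxiliary variables, serve all channels of given
dimensions that satisfy the relevant entropy inequalities. The block length and
the circuit sizes are polynomial in $1/\eps$. In Section~\ref{sec:marton} we
deduce the corresponding statement for the Marton region with a common message
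(Theorem~\ref{thm:marton}), which contains both regions of \cite{SW}.
Section~\ref{sec:conclusion} lists open problems.

The proof has two parts. The first merges polynomially many unrelated codes
into one. It places blocks on a two-dimensional grid and adds their hash values
with shifts taken from a parabola. This extends the chaining of two codes along
a line \cite{HU,MHSU}, and the decoding resembles the peeling in \cite{GK}. The
second part, in the appendices, builds the component codes. It modifies the
polar transform so that each square-root measurement is described by a shallow
tree of well-conditioned matrices, and it implements such measurements by small
circuits.

\emph{Note:} For a single known channel the rates in Theorem~\ref{thm:marton}
are those of \cite{Sen}. The improvement is that they are reached universally,
with polynomial block length and polynomial-size circuits. We have not optimized
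the exponents.

\section{Preliminaries}

\subsubsection{Notation}
Alphabets and dimensions are finite, and logarithms are to base two. We write
$U_S=(U_j)_{j\in S}$ and $z_+=\max\{z,0\}$. A c-q channel is a map
$x\mapsto\rho_x^B$. Given $U=(U_1,\dots,U_J)$ with law $p$ and a function $f$
into the input alphabet $\mathcal X$, entropies refer to the state
$\sum_up(u)\ketbra uu\otimes\rho^B_{f(u)}$. Encoders are Boolean circuits.
Decoders are quantum circuits with ancillas, arbitrary one- and two-qubit gates,
and computational-basis measurements. The size of a circuit is its number of
gates.

\subsubsection{Definitions and useful lemmas}
For a binary-input channel $V=(\rho_0,\rho_1)$, let $I(V)$ be the mutual
information at uniform input, and put
\[
Z(V)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1,\qquad
\Delta(V)=\tfrac12\|\rho_0-\rho_1\|_1 .
\]
Then $1-Z\le\Delta\le\sqrt{1-Z^2}$ \cite{FvdG} and $I\le\Delta$ \cite{BH}. With
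$\bar\rho=(\rho_0+\rho_1)/2$, the square-root measurement has elements
$\frac12\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$. Its error probability is at most
$1-\Delta\le Z$ \cite{BK}.

\begin{lemma}[Successive decoding]\label{lem:seq}
Suppose that several decoders act on one system, each using the earlier outputs
as side information. Suppose that decoder $i$ errs with probability $\eps_i$ on
the undisturbed system with correct side information. Then they can be run in
sequence, at a constant factor in size, with total error at most
$4\sum_i\eps_i$.
\end{lemma}
\begin{IEEEproof}
Run each decoder as a unitary with fresh ancillas, measure only its output, and
undo the unitary. This is a projective measurement. Apply Gao's inequality
$1-\Tr[\Pi_r\cdots\Pi_1\rho\Pi_1\cdots\Pi_r]\le4\sum_i\Tr[(I-\Pi_i)\rho]$
\cite{Gao} to the projectors of the correct outcomes, and average.
\end{IEEEproof}

The next two lemmas are proved in the appendices. In both, $c\in(0,1/2]$ and the
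degree of the polynomial are absolute constants. The other constants depend only
on $\dim B$ or on the alphabet size of $Y$. The first lemma is an efficient form
of the Devetak--Winter theorem \cite{DW}. The second is classical and follows
\cite{HY}.

\begin{lemma}[Compression]\label{lem:comp}
Let a bit $U$ and a system $B$ be in a c-q state, and let the nonzero
eigenvalues of $\rho^B$ be at least $2^{-N}$. For $N$ independent copies, there
is a function of $U^N$ with at most $NH(U|B)+O(N^{1-c})$ output bits from which
a decoder holding $B^N$ recovers $U^N$ with error $O(2^{-N^c})$. The function
and the decoder have size $\poly(N)$.
\end{lemma}

\begin{lemma}[Sampling]\label{lem:samp}
Let $U$ be a bit and $Y$ a classical variable. There is a function $F$ of $u^N$
with at least $NH(U|Y)-O(N^{1-c})$ output bits, and a randomized sampler that
maps any $(m,y^N)$ to some $u^N$ with $F(u^N)=m$. If $Y^N$ is i.i.d.\ and $m$ is
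uniform and independent of it, the resulting law of $(U^N,Y^N)$ is within
$O(2^{-N^c})$ of the i.i.d.\ law in total variation. The function and the
sampler have size $\poly(N)$.
\end{lemma}

\subsubsection{Information processing task}
A c-q broadcast channel is a map $x\mapsto\rho_x^{B_1\cdots B_K}$. The sender
maps independent, uniformly distributed messages to a word $x^n$. Receiver $k$
measures $B_k^n$ to recover the messages intended for it.

\begin{definition}
An $(\eps,C)$ code for given target rates consists of a deterministic encoder
and of decoders such that the block length $n$ and all circuit sizes are at most
$\eps^{-C}$, and a message of target rate $R$ has at least $n(R-\eps)$ bits.
\end{definition}

Error probabilities are averaged over the messages. The parties share no
randomness or entanglement, and there is no feedback.

\section{Superposition and binning inner bound}\label{sec:general}

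Fix $U_1,\dots,U_J$ and $f$. To each nonempty $S\subseteq\{1,\dots,J\}$ attach a
message $M_S$ of rate $R_S\ge0$ and a binning rate $\tilde R_S\ge0$. The message
$M_S$ is recovered by every receiver that decodes all the variables in $S$. The
two conditions below have the form familiar from classical random binning
\cite{YAG}.

\begin{theorem}[Universal superposition and binning]\label{thm:general}
Let $d\ge1$, and suppose that
\begin{equation}\label{eq:cover}
\sum_{S\subseteq T}(R_S+\tilde R_S)\le H(U_T)
\qquad\text{for all }T\subseteq\{1,\dots,J\}.
\end{equation}
There is a constant $C=O(|\mathcal X|d^2)$ such that, for all sufficiently small
$\eps$, there is an $(\eps,C)$ code for the rates $(R_S)$ with one decoder for
each $D\subseteq\{1,\dots,J\}$ and with the following property. On every c-q
channel with output space $\mathbb C^d$ that satisfies
\begin{equation}\label{eq:pack}
\sum_{S\subseteq D,\ S\cap T\ne\emptyset}\tilde R_S\ \ge\
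H(U_T|U_{D\setminus T}B)\qquad\text{for all }T\subseteq D,
\end{equation}
decoder $D$ recovers $(M_S)_{S\subseteq D}$ with error at most $2^{-1/\eps}$.
Neither the encoder nor the decoders depend on the channel.
\end{theorem}

\begin{IEEEproof}
Let $N$ be large, and put $c'=c/3$ and $\eta=N^{-c'}$. Write the letters of each
$U_j$ as bit strings of fixed length, and extend $f$ arbitrarily to unused
strings.

\textbf{Reference channels.}
Put $\nu=1/(dN)$. Choose $N^{O(|\mathcal X|d^2)}$ channels $\rho'$ that form a
$(\nu/2)$-net for the distance $\max_x\|\rho_x-\rho'_x\|_\infty$. To each
$\rho'$ associate the reference channel $\sigma_x=(\rho'_x+\nu I)/(1+d\nu)$. If
$\rho$ is within $\nu$ of $\rho'$, then
\begin{equation}\label{eq:dom}
\rho_x\le(1+1/N)\sigma_x\quad\text{for all }x,\qquad\text{and so}\qquad
\rho_{x^N}\le3\sigma_{x^N}.
\end{equation}
Call $(D,\sigma)$ a \emph{task} if some channel $\rho$ satisfies both
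\eqref{eq:pack} and \eqref{eq:dom}. Number the tasks $l=1,\dots,L$, so that
$L=N^{O(|\mathcal X|d^2)}$. By \eqref{eq:dom}, $\rho_x$ and $\sigma_x$ are
within trace distance $1/N$. Hence, for a task, $\sigma$ itself satisfies
\eqref{eq:pack} once each $\tilde R_S$ is increased by $O(N^{-1}\log N)$.

\textbf{Component codes.}
Put $k_S=\lfloor N(R_S+\tilde R_S-\eta)_+\rfloor$ and
$\tilde k_S=\lceil N(\tilde R_S+\eta)\rceil$. We construct functions $F_{l,S}$
of $u_S^N$, for $0\le l\le L$, with the following properties. All circuits
involved have size $\poly(N)$.
\begin{itemize}
\item[(a)] For a task $l=(D,\sigma)$, the function $F_{l,S}$ has $\tilde k_S$
bits. A decoder recovers $u_D^N$ from $(F_{l,S})_{S\subseteq D}$ and the output
of $\sigma^{\otimes N}$. Its error probability $e_l(u^N)$ has mean at most
$2^{-N^{c'}}$ under $p^{\otimes N}$.
\item[(b)] The function $F_{0,S}$ has $k_S$ bits. A sampler produces a block
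$u^N$ with any prescribed values of all the $F_{0,S}$. If these values are
uniform and independent, the law of $u^N$ is within $2^{-N^{c'}}$ of
$p^{\otimes N}$.
\end{itemize}

For (a), use the increased binning rates. Each ordering of $D$ gives a
chain-rule vector $h_j=H(U_j|U_{\text{before }j}B)_\sigma$. An \emph{allocation}
divides each $\tilde R_S$, $S\subseteq D$, among the members of $S$. Let $a_j$
be the total that $j$ receives. Given weights $\lambda_j\ge0$, order $D$ by
increasing weight and put $T_t=\{j\in D:\lambda_j>t\}$. By \eqref{eq:pack},
\[
\max_a\langle\lambda,a\rangle
=\int_0^\infty\sum_{S\subseteq D,\ S\cap T_t\neq\emptyset}\tilde R_S\,dt
\ \ge\int_0^\infty H(U_{T_t}|U_{D\setminus T_t}B)\,dt
=\langle\lambda,h\rangle .
\]
By the separation theorem, some allocation dominates a convex combination of
chain-rule vectors in every coordinate.

Cut the block into segments, one for each ordering, in these proportions. On
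each segment apply Lemma~\ref{lem:comp} to the bits of $U_D$ in the given order,
with the earlier bits included in the side information. Segments shorter than
$\sqrt N$ are left uncompressed. The eigenvalue condition holds because
$\sigma_x\ge\nu I/2$. Lemma~\ref{lem:seq} combines the decoders. The compressed
string for $j$ is a function of $u_j^N$ with at most $Na_j+O(N^{1-c})$ bits.
Distribute its bits among the sets $S\ni j$ according to the allocation, and pad
with zeros. For $S\not\subseteq D$ put $F_{l,S}=0$.

For (b), allocate $R_S+\tilde R_S$ instead, for all $S$. Use the vectors
$h_j=H(U_j|U_{\text{before }j})$, and order by decreasing weight. By
\eqref{eq:cover},
\[
\min_a\langle\lambda,a\rangle
=\int_0^\infty\sum_{S\subseteq T_t}(R_S+\tilde R_S)\,dt
\le\int_0^\infty H(U_{T_t})\,dt=\langle\lambda,h\rangle .
\]
So some allocation is dominated by a convex combination of chain-rule vectors.
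Apply Lemma~\ref{lem:samp} bit by bit on each segment, and distribute the
prescribable bits among the sets $S$ as before. Surplus bits are drawn
uniformly, and short segments are sampled directly from $p$. The total variation
errors add.

\textbf{Codebook construction.}
Put $b=L^2N^2$. Place one block $u^N(y)$ at each point $y$ of the grid
$\mathcal G=\{1,\dots,b\}^2$. Let $v_l=(l,l^2)$, and define
\begin{equation}\label{eq:hash}
\Phi_S(z)=\bigoplus_{l=0}^{L}F_{l,S}\big(u_S^N(z+v_l)\big),
\qquad z\in\mathbb Z^2 .
\end{equation}
Here strings are padded with zeros on the right, and points outside $\mathcal G$
contribute zero. Thus $\Phi_S$ vanishes outside
$\mathcal G^+=\bigcup_l(\mathcal G-v_l)$, and
$|\mathcal G^+\setminus\mathcal G|\le3b^2/N^2$.

The linear form $\psi_l(z)=2lz_1-z_2$ satisfies
$\psi_l(v_{l'})=l^2-(l-l')^2$. This gives the property on which the construction
rests:
\begin{quote}
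$(*)$ For each $l$ and each $y\in\mathcal G$, the string $\Phi_S(y-v_l)$ is the
sum of $F_{l,S}(u_S^N(y))$ and of terms that depend only on blocks $u_S^N(y')$
with $\psi_l(y')<\psi_l(y)$.
\end{quote}

For each $y\in\mathcal G$ we prescribe the first $k_S$ bits of $\Phi_S(y)$. The
first $\min\{k_S,\tilde k_S\}$ of them are public bits, drawn uniformly for now.
The remaining $(k_S-\tilde k_S)_+$ are bits of $M_S$. The encoder visits the
blocks in increasing order of $\psi_0$. By $(*)$, the prescription and the
earlier blocks determine the required values of $F_{0,S}$ on the current block.
The encoder passes these values to the sampler.

\textbf{Transmission.}
The channel input has three parts.
\begin{enumerate}
\item Each letter of $\mathcal X$ is sent $N^3$ times.
\item The blocks are sent, with $f$ applied letter by letter.
\item Among the first $\tilde k_S$ bits of the strings $\Phi_S(z)$,
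$z\in\mathcal G^+$, there are $O(\eta Nb^2)$ that are not public. Each of them
is sent by repetition. For every pair $(x,x')$ of letters, the sender transmits
$\lceil\eta^{-1/2}\rceil$ copies of $x$ if the bit is $0$, and of $x'$ if it is
$1$.
\end{enumerate}
The total length is $n=Nb^2(1+O(\sqrt\eta))$. Hence $M_S$ has rate at least
$R_S-O(\sqrt\eta)$. It is empty when $R_S=0$.

\textbf{Decoding.}
Let $\rho$ satisfy \eqref{eq:pack}. We may assume that
$\sum_{S\subseteq D}R_S>0$. Decoder $D$ measures the first part with a fixed
informationally complete measurement. By Hoeffding's inequality it estimates
$\rho$ to within $\nu/4$, except with probability $2^{-\Omega(N)}$. It picks a
net point within $3\nu/4$ of the estimate. This selects a task $l=(D,\sigma)$
for which \eqref{eq:dom} holds.

Taking $T=D$ in \eqref{eq:cover} and \eqref{eq:pack} gives
$I(U_D;B)\ge\sum_{S\subseteq D}R_S$. By continuity of entropy, two outputs of
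$\sigma$ are therefore at a trace distance bounded below in terms of $d$ and the
rates. The decoder applies their Helstrom measurement to the corresponding
copies in the third part. It compares the observed frequency with the midpoint
of the two expected values. Each repeated bit is recovered except with
probability $2^{-\Omega(\eta^{-1/2})}$.

The decoder now knows the first $\tilde k_S$ bits of every $\Phi_S(z)$. It visits
the blocks in increasing order of $\psi_l$. From the earlier blocks $u_D^N(y')$
it can evaluate $F_{l',S}$ for all $l'$ and all $S\subseteq D$. By $(*)$ it thus
obtains $(F_{l,S})_{S\subseteq D}$ on the current block, and it runs the decoder
from (a). Once all blocks are known, it evaluates \eqref{eq:hash} and reads off
the messages.

\textbf{Error analysis.}
Different blocks occupy different quantum systems. Suppose that the first and
third parts are decoded correctly. By \eqref{eq:dom} and the union bound, the
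remaining error probability is at most
\begin{equation}\label{eq:err}
3\sum_{l=1}^L\sum_{y\in\mathcal G}e_l(u^N(y)).
\end{equation}
This expression does not involve $\rho$.

The prescribed bits are uniform and independent. So the values passed to the
sampler are uniform, given the earlier blocks. By (a) and (b), the mean of
\eqref{eq:err} is at most $6Lb^22^{-N^{c'}}$. Fix the public bits and the
sampler's coins so that the average of \eqref{eq:err} over the messages obeys
the same bound. The encoder is now deterministic, and this one choice serves all
channels and all $D$.

The block length and the circuit sizes are $N^{O(|\mathcal X|d^2)}$. The rate
loss is $O(N^{-c'/2})$, and the error is
$N^{O(|\mathcal X|d^2)}2^{-\Omega(N^{c'/2})}$. Take
$N=\lceil\eps^{-4/c'}\rceil$.
\end{IEEEproof}

\begin{remark}
For a family of broadcast channels with $K$ receivers, use only the sets
$S=\{k\}$. Let $\tilde R_{\{k\}}=\sup H(U_k|B_k)$, the supremum being over the
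family. Theorem~\ref{thm:general} then gives one code for the whole family, at
all private rates with
\[
\sum_{k\in T}R_k\le\sum_{k\in T}\big[\inf I(U_k;B_k)-H(U_k)\big]+H(U_T)
\quad\text{for all }T .
\]
\end{remark}

\section{Marton coding scheme}\label{sec:marton}

\begin{theorem}[Universal Marton inner bound]\label{thm:marton}
Fix $p(u_0,u_1,u_2)$, a function $x=f(u_0,u_1,u_2)$, and a nonempty family of
c-q broadcast channels $x\mapsto\rho_x^{B_1B_2}$ on fixed output spaces of
dimension at most $d$. Taking infima over the family, put
\[
I_k=\inf I(U_0U_k;B_k),\qquad I'_k=\inf I(U_k;B_k|U_0),\qquad k=1,2 .
\]
Let the common rate $R_0\ge0$ and the private rates $R_1,R_2\ge0$ satisfy
\begin{align}
R_0+R_k&\le I_k,\qquad k=1,2,\label{eq:m1}\\
R_0+R_1+R_2&\le\min\{I_1+I_2',\ I_1'+I_2\}-I(U_1;U_2|U_0),\label{eq:m2}\\
2R_0+R_1+R_2&\le I_1+I_2-I(U_1;U_2|U_0).\label{eq:m3}
\end{align}
Then for some $C=O(|\mathcal X|d^2)$ and all sufficiently small $\eps$, there is
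an $(\eps,C)$ code for these rates with error at most $2^{-1/\eps}$ on every
channel of the family. The code depends on the family only through the
dimensions and $I_1,I_2,I_1',I_2'$.
\end{theorem}

\begin{IEEEproof}
Put $\mu=\max\{R_0,\ I_1-I_1',\ I_2-I_2'\}$. Appending independent uniform bits
to $U_0$ changes none of the mutual informations, so we may assume that
$H(U_0)\ge\mu$. Attach the three messages to the sets $\{0\}$, $\{0,1\}$ and
$\{0,2\}$. Put
\[
\tilde R_{\{0\}}=H(U_0)-\mu,\qquad
\tilde R_{\{0,k\}}=H(U_k|U_0)-I_k+\mu ,
\]
and set all other rates to zero. For every channel in the family,
\[
\tilde R_{\{0,k\}}\ge H(U_k|U_0)-I_k'\ge H(U_k|U_0B_k)\ge0,\qquad
\tilde R_{\{0\}}+\tilde R_{\{0,k\}}\ge H(U_0U_k|B_k).
\]
These inequalities imply \eqref{eq:pack} for $D=\{0,k\}$ and $B=B_k$.

Condition \eqref{eq:cover} is trivial if $0\notin T$. For $T=\{0\}$ it reads
$R_0\le\mu$, and for $T=\{0,k\}$ it is \eqref{eq:m1}. For $T=\{0,1,2\}$ it reads
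\[
R_0+R_1+R_2+\mu\le I_1+I_2-I(U_1;U_2|U_0),
\]
which is \eqref{eq:m2} together with \eqref{eq:m3}. Apply
Theorem~\ref{thm:general} with $\eps/2$, and add the error probabilities of the
two receivers.
\end{IEEEproof}

\begin{remark}
Take a single channel and $R_0=0$. A constant $U_0$ gives the region of
\cite[Theorem~2]{SW}, the Marton bound without a common message. The choice
$U_0=W$, $U_1=X$ with $U_2$ constant gives a region containing the superposition
bound of \cite[Theorem~1]{SW}. Theorem~\ref{thm:marton} also applies to any fixed
number of channel uses treated as one, and so covers the two-letter rates of
\cite{HLL}.
\end{remark}

\begin{remark}
Fix $0<\zeta\le1/2$ and repeat a code with $\eps=n^{-\zeta/C}$ to fill $n$
channel uses. The circuits then have size at most $n^{1+\zeta}$, the rate loss is
$O(n^{-\zeta/C})$, and the error is at most $n2^{-n^{\zeta/C}}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

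For c-q broadcast channels of fixed dimensions, superposition and Marton coding
need neither exact knowledge of the channel nor exponentially large receivers.
Theorem~\ref{thm:general} reduces the design of such codes to checking two sets
of entropy inequalities. It is an efficient and universal version, for a single
sender, of the packing lemma asked for in \cite{SW}.

Three questions remain. Can the block length be brought close to $\eps^{-2}$? Can
the exponent $C$ be made independent of the dimensions? Can the codes be
constructed by a fast classical algorithm?

\appendices

\section{Polarization with splitting}\label{app:polar}

We use a potential function, as in the classical analyses \cite{GX,HAU},
together with a form of rate splitting \cite{GRUW}.

Send $u_1\oplus u_2$ and $u_2$, for independent uniform bits $u_1,u_2$, through
two copies of a binary-input channel $V$. Ar\i kan's channel $V^-$ maps $u_1$ to
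the two outputs, and $V^+$ maps $u_2$ to the two outputs and $u_1$. We have
$I(V^-)+I(V^+)=2I(V)$, $Z(V^+)=Z^2$ and $Z(V^-)\le2Z-Z^2$ \cite{WG}. The two
outputs of $V^-$ differ by $\frac12(\rho_0-\rho_1)^{\otimes2}$, so
$\Delta(V^-)=\Delta^2$. Also $\Delta(V^+)\le\min\{2\Delta,\sqrt{1-Z^4}\}$.

Put $\Psi=Z\Delta$. If $\Psi(V)=0$, then $\Psi(V^\pm)=0$. Otherwise
\begin{equation}\label{eq:ratios}
\frac{\Psi(V^-)}{\Psi(V)}\le2,\qquad\frac{\Psi(V^+)}{\Psi(V)}\le2Z,\qquad
\frac{\Psi(V^-)\Psi(V^+)}{\Psi(V)^2}\le Z(2-Z)\sqrt{1-Z^4}\le0.91 .
\end{equation}
For the last step, treat $Z\le0.7$ and $Z\ge0.7$ separately.

There are absolute constants $\beta,\gamma\in(0,1)$ such that
\begin{equation}\label{eq:beta}
\tfrac12(s^\beta+s'^\beta)\le1-\gamma\qquad
\text{whenever }0\le s,s'\le3\text{ and }ss'\le0.95 .
\end{equation}
Indeed, we may increase $s$ and $s'$ until $ss'=0.95$. Both then lie in
$[0.3,3]$, and the left side is $1+\frac\beta2\ln0.95+O(\beta^2)$.

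\textbf{One step.}
Suppose that $Z=Z(V)>0$. Let $k=k_0+2\lceil\log(1/Z)\rceil$, where $k_0\ge20$ is
fixed so that $k2^{-\beta k/4}\le\gamma$ for all $k\ge k_0$. Write the input of
$V$ as
\[
x=x'\oplus e_1e_2\cdots e_k
\]
with $k+1$ independent uniform bits. Let $\tilde V$ be the channel from $x'$ to
the output. Let $V^{(l)}$ be the channel from $e_l$ to the output and a classical
symbol $s$, where $s=x'$ if $e_1=\dots=e_{l-1}=1$ and $s=\bot$ otherwise. When
$s=\bot$, the bit $e_l$ has no effect on $x$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
I(V)=\tfrac12I(\tilde V^-)+\tfrac12I(\tilde V^+)+\sum_{l=1}^kI(V^{(l)}).
\end{equation}
The $k+2$ channels on the right are the \emph{children} of $V$. The
\emph{weight} of a child is its coefficient in \eqref{eq:chain}. Its
\emph{charge} is $1$ for $\tilde V^-$ and $k$ for the others.

\begin{lemma}\label{lem:step}
There is an absolute constant $\theta\in(0,1/4]$ such that
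\[
\sum_{\text{children }V'}\operatorname{weight}(V')
\big(2^{\theta\operatorname{charge}(V')}\Psi(V')\big)^\beta\le\Psi(V)^\beta .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\Delta>0$. The outputs of $\tilde V$ are
$(1-2^{-k})\rho_x+2^{-k}\rho_{x\oplus1}$, so $\Delta(\tilde V)\le\Delta$.
Fidelity is subadditive in each argument, because
$\Tr\sqrt{A+B}\le\Tr\sqrt A+\Tr\sqrt B$. Hence
$Z(\tilde V)\le Z+2\cdot2^{-k/2}\le(1+2^{-9})Z$. By \eqref{eq:ratios}, the ratios
$r_\pm=\Psi(\tilde V^\pm)/\Psi(V)$ satisfy
\[
r_-\le2.01,\qquad r_+\le2.01Z,\qquad r_-r_+\le0.92 .
\]
Since $2^k\le2^{k_0+2}/Z^2$, we get
$2^{\theta k}r_+\le2^{(k_0+5)\theta}r_+^{1-2\theta}$. As $\theta\to0$, this
bound tends to $r_+$ uniformly on $[0,2.01]$. For small $\theta$,
\eqref{eq:beta} thus applies to $2^\theta r_-$ and $2^{\theta k}r_+$. These two
children contribute at most $(1-\gamma)\Psi(V)^\beta$.

For the others, $\Delta(V^{(l)})=2^{1-l}2^{l-k}\Delta$, so
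$\Psi(V^{(l)})\le2^{1-k}\Psi(V)/Z\le2^{-k/2}\Psi(V)$. Together they contribute
at most $k2^{-\beta k/4}\Psi(V)^\beta\le\gamma\Psi(V)^\beta$.
\end{IEEEproof}

\textbf{The tree.}
Start from a channel $W$ and an integer $t_0$. For a node, let $w$ be the product
of the weights and $t$ the sum of the charges on the path from the root. A node
is a leaf if $t\ge t_0$ or $Z\le2^{-t_0}$. Every other node is expanded into its
children. The depth is at most $t_0$, and $t\le3t_0+k_0$ throughout. Since
$\frac14+(k+1)4^{-k}\le1$, we have $\sum_{\text{leaves}}4^{-t}\le1$. So there are
$2^{O(t_0)}$ leaves.

Put $\delta=2^{-\theta t_0/2}$. Call a leaf \emph{good} if $Z\le\delta$, and
\emph{bad} otherwise. A bad leaf has $t\ge t_0$ and
$I\le\Delta^\beta\le(\Psi/\delta)^\beta$. By Lemma~\ref{lem:step},
$\sum_{\text{bad}}wI\le\delta^{-\beta}2^{-\beta\theta t_0}=\delta^\beta$. Then
\eqref{eq:chain} gives
\begin{equation}\label{eq:good}
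\sum_{\text{good}}w\ \ge\ I(W)-\delta^\beta .
\end{equation}

\section{Circuits for the square-root measurements}\label{app:circuit}

A \emph{block encoding} of $A$ with normalization $\alpha$ is a unitary circuit
whose block with all ancillas in $\ket0$ is $A/\alpha$. Every matrix has one of
size polynomial in its dimension, for any $\alpha\ge\|A\|$. We use the following
facts from \cite{GSLW}. Block encodings can be multiplied and linearly combined
with one controlled call to each. If $\|A^{-1}\|\le\kappa$, then
$\poly(\alpha\kappa/\xi)$ calls give a block encoding of $A^{-1}$ with
normalization $O(\kappa)$ and accuracy $\xi$. For Hermitian $A$, as many calls
give a circuit that applies the unitary $\sgn A$ to accuracy $\xi$. These
constructions tolerate inverse-polynomial errors in the given block encodings.

The matrix in the next lemma can have an exponentially large condition number,
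so these facts do not apply to it directly.

\begin{lemma}\label{lem:sign}
Let $\sH_0$ be Hermitian of constant dimension, and let
\[
\sH_i=K_i\big(\sH_{i-1}^{\otimes n_i}\otimes I\big)K_i,\qquad
n_i\in\{1,2\},\quad i=1,\dots,m .
\]
Here $I$ has dimension at most $3$, and $K_i$ is diagonal with
$\kappa_i^{-1}\le K_i\le1$. Let $\Lambda\ge2$ be an integer with
$\prod_i2\kappa_i\le\Lambda$ and $2^{-\Lambda}\le|\sH_0|\le2^\Lambda$. Suppose
that the entries of each $K_i$ can be computed to $b$ bits by circuits of size
$\poly(\Lambda,b)$. Then $\sgn\sH_m$ can be applied to accuracy $\xi$ by a
circuit of size $\poly(\Lambda/\xi)$.
\end{lemma}

\begin{IEEEproof}
We represent each $\sH_i/2^q$ by a linear system with small solutions, and invert
only once, at the end. The accounting is modeled on the composition of span
programs and transducers \cite{Reichardt,BJY}.

\textbf{Realizations.}
Put $\phi(z)=(1+|z|)^{-1/2}$ and $g(\tau)=(1+\tau^2)\phi(\log|\tau|)$. Let $X$ be
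invertible and Hermitian, and let $E=I\otimes\ket0$ attach an index register. A
\emph{realization of $X$ with cost $\chi$} is an operator $\sM$ on the enlarged
space for which there are linear maps $\Gamma_1,\Gamma_2$ with
\begin{equation}\label{eq:real}
\sM\Gamma_1=\sM^\dagger\Gamma_2=EX,\qquad E^\dagger\Gamma_r=I,\qquad
\Gamma_r^\dagger\Gamma_r\le\chi\,g(X)\quad(r=1,2).
\end{equation}
The maps $\Gamma_r$ are used only in the analysis.

Every eigenvalue $\lambda$ of every $\sH_i$ has
$|\log|\lambda||\le2^m(\Lambda+2\log\Lambda)\le Q_m:=3\Lambda^2$. Put
$Q_{i-1}=13Q_i$. We will realize $\sH_i/2^q$, for all integers $|q|\le Q_i$, with
cost
\begin{equation}\label{eq:cost}
\chi_0=\sqrt{1+2Q_0},\qquad\chi_i=C_1\kappa_i^4\chi_{i-1},
\end{equation}
where $C_1\ge1$ is absolute. Every scalar $\tau$ that occurs below has
$|\log|\tau||\le2Q_0$, and hence
\begin{equation}\label{eq:floor}
1+\tau^2\le\chi_0\,g(\tau).
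\end{equation}

For $i=0$, treat each eigenvalue $\tau$ of $X=\sH_0/2^q$ separately. If
$|\tau|\le1$, take $\sM=\operatorname{diag}(\tau,0)$ and $\Gamma_r=(1,0)^T$.
Otherwise take
$\sM=\big(\begin{smallmatrix}0&1\\1&-1/\tau\end{smallmatrix}\big)$ and
$\Gamma_r=(1,\tau)^T$. Then $\|\sM\|\le2$, and \eqref{eq:floor} gives cost
$\chi_0$. Tensoring with an identity does not change the cost.

\textbf{Multiplication by $K$.}
Let $\kappa^{-1}\le K\le1$. If $\sM$ realizes $X$, then $K\sM K$ realizes $KXK$
with the maps $K^{-1}\Gamma_rK$. Their squares are at most
$\kappa^2\chi\,Kg(X)K$. For $0\le s\le1$, Hansen's inequality
$KY^sK\le(KYK)^s$ for $Y\ge0$ \cite{Hansen} and operator monotonicity give
\[
K(X^2)^sK\le(KX^2K)^s\le\kappa^2\big((KXK)^2\big)^s .
\]
The integral $\int_0^1(\tau^2)^s[s(1-s)]^{-1/2}ds$ is within absolute constant
factors of $g(\tau)$. This is immediate for $|\tau|\le1$, and both functions are
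divided by $\tau^2$ under $\tau\mapsto1/\tau$. Hence
$Kg(X)K\le O(\kappa^2)g(KXK)$, and the cost grows by a factor $O(\kappa^4)$.

\textbf{A network for a product.}
Write $\sH=\sH_{i-1}$. To realize $\sH\otimes\sH/2^q$, first consider eigenvalues
$x,y$ of $\sH$. Put
\[
t=xy/2^q,\qquad a=\log|x|,\qquad a'=q-\log|y|,\qquad\text{so that }
\log|t|=a-a' .
\]
A \emph{network} has multipliers $\nu$, each turning an input $p_\nu$ into
$o_\nu=\tau_\nu p_\nu$. Each $\tau_\nu$ is $x/2^j$ or $y/2^{q-j}$ for some
integer $j$. On input $u$, the wiring imposes $p=\mathbf bu+\mathbf Fo$, and the
output is $\mathbf c^\dagger o$. The adjoint network has wiring
$(\mathbf c,\mathbf F^\dagger,\mathbf b)$. It is obtained by reversing all wires
and conjugating all coefficients. We give a wiring, independent of $x$ and $y$,
such that on input $1$ both the network and its adjoint have output $t$ and
satisfy
\begin{equation}\label{eq:net}
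\sum_\nu|p_\nu|^2g(\tau_\nu)\le O(1)\,g(t).
\end{equation}
The idea is to search for an integer $j$ between $a$ and $a'$, and then to
multiply by $x/2^j$ and $y/2^{q-j}$.

A \emph{splitter} with multiplier $\tau$ and incoming value $w$ imposes
$p=w-\mathrm io$. Its two outputs are
\[
w-\mathrm io=\frac w{1+\mathrm i\tau},\qquad
\mathrm io=\frac{\mathrm i\tau w}{1+\mathrm i\tau}.
\]
It is an isometry, so we may read squared moduli as probabilities. The splitters
for $x/2^j$ and $y/2^{q-j}$ each cast a vote. The vote is ``right'' with
probability $1/(1+4^{j-z})$ and ``left'' otherwise, where $z=a$ for the first
splitter and $z=a'$ for the second.

Let $h$ be least with $2^{h-1}>2Q_i$. Distribute the input, with amplitudes
$2^{-h/2}$, over the integers $s\in[-2^{h-1},2^{h-1})$. For each $s$, feed it into
the balanced binary search tree on the integers in $(s-2^h,s+2^h)$. This interval
contains $a$ and $a'$, and its integers satisfy $|j|,|q-j|\le Q_{i-1}$.

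At an internal vertex $j$, apply the splitter for $x/2^j$, and then a splitter for
$y/2^{q-j}$ on each of its outputs. The two wires with agreeing votes lead to the
corresponding children. The other two are \emph{terminal} with label $j$. The
wire entering a leaf $j$ is also terminal with label $j$. On each terminal wire
with label $j$, multiply by $x/2^j$ and then by $y/2^{q-j}$. Finally, feed all
these wires into the adjoint of the splitting stage.

The splitting stage is an isometry, so the output is $t$. For the same reason,
each wire in the last stage carries $t$ times the value of its mirror image. An
adjoint splitter with inputs $w_0,w_1$ has multiplier input
$\mathrm i(w_0-w_1)/(1-\mathrm i\tau)$. Its modulus is therefore $|t|$ times that
in the mirror splitter. The adjoint of the whole network is the same network with
the two terminal multiplications interchanged. There are $O(Q_i^2)$ multipliers,
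and the wiring coefficients are bounded by an absolute constant.

We now prove \eqref{eq:net}. Let $r_j=\max\{|a-j|,|a'-j|\}$, and let $d_j$ be the
distance from $j$ to the interval between $a$ and $a'$. A vertex $j$ of height
$\ell$ is reached only after two right votes at $j-2^\ell$ and two left votes at
$j+2^\ell$. So it is reached with probability at most
\begin{equation}\label{eq:visit}
\prod_{z\in\{a,a'\}}4^{-(|z-j|-2^\ell)_+}.
\end{equation}
This remains true when $j\pm2^\ell$ is an endpoint of the interval, since $a$ and
$a'$ lie inside it. A given $j$ has height $\ell$ for at most a fraction
$2^{-\ell}$ of the shifts $s$. The total probability of reaching $j$ is thus at
most
\[
\sum_{\ell\ge0}2^{-\ell}4^{-(r_j-2^\ell)_+}=O\big(1/(1+r_j)\big).
\]
The votes at $j$ disagree with probability at most $2\cdot4^{-d_j}$. For a leaf,
\eqref{eq:visit} is at most $16\cdot4^{-d_j-r_j}$. So the terminal wires with
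label $j$ have total probability $O(4^{-d_j}/(1+r_j))$.

A splitter with incoming value $w$ and its mirror image contribute
$(1+t^2)|w|^2\phi(z-j)$ to \eqref{eq:net}. Both $|x/2^j|$ and $|y/2^{q-j}|$ are
at most $2^{d_j}\max\{1,|t|\}$. In either order of multiplication, a terminal
wire with value $w$ therefore contributes at most
$2\cdot4^{d_j}(1+t^2)|w|^2[\phi(a-j)+\phi(a'-j)]$. The left side of
\eqref{eq:net} is thus
\[
O(1+t^2)\sum_{j\in\mathbb Z}\frac{\phi(a-j)+\phi(a'-j)}{1+r_j}.
\]
Put $r=|a-a'|$. For $z\in\{a,a'\}$ we have $r_j\ge\max\{|z-j|,r/2\}$. Splitting
the sum at $|z-j|=1+r$ shows that it is $O((1+r)^{-1/2})=O(\phi(\log|t|))$. This
proves \eqref{eq:net}.

\textbf{Tensor products.}
Replace $x$ and $y$ by the commuting operators $\sH\otimes I$ and $I\otimes\sH$.
Then $p_\nu$ and $o_\nu$ are functions of these operators applied to the input
vector $u$. Each multiplier has a realization $\sM_\nu$ of cost $\chi_{i-1}$,
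acting on one tensor factor and a common index register. Define
\begin{equation}\label{eq:glue}
\sM'=\begin{pmatrix}0&0&\mathbf c^\dagger\\0&0&-I\\ \mathbf b&-I&\mathbf F
\end{pmatrix}\otimes EE^\dagger
+\begin{pmatrix}0&0&0\\0&\bigoplus_\nu\sM_\nu&0\\0&0&0\end{pmatrix},\qquad
\Gamma_1'u=\begin{pmatrix}Eu\\(\Gamma_{1,\nu}\,p_\nu)_\nu\\(Eo_\nu)_\nu
\end{pmatrix}.
\end{equation}
The second block of $\sM'\Gamma_1'u$ vanishes by \eqref{eq:real}, and the third
vanishes by the wiring equation. The first is $E(\sH\otimes\sH/2^q)u$. The
adjoint network gives $\Gamma_2'$ in the same way. Applying \eqref{eq:floor} and
\eqref{eq:net} in the joint eigenbasis, we get
\[
\|\Gamma'_ru\|^2\le O(\chi_{i-1})\,\langle u,\,g(\sH\otimes\sH/2^q)\,u\rangle .
\]
This completes the proof of \eqref{eq:cost}. In particular
$\chi_m=\poly(\Lambda)$.

\textbf{The circuit.}
Consider the direct sum over $q$ of the realizations at level $i$. By
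\eqref{eq:glue}, it has a block encoding that uses at most two controlled calls
to level $i-1$, two block encodings of $K_i$, and $\poly(\Lambda)$ further gates.
At each level the size, the normalization and the accumulated error are
multiplied by a constant and increased by these new contributions. Since
$2^m\le\Lambda$, the size and normalization at level $m$ are polynomial, at any
inverse-polynomial accuracy.

Let $\sM$ realize $X=\sH_m/2^q$. Put
\[
\hat\sM=\begin{pmatrix}0&\sM^\dagger\\ \sM&0\end{pmatrix},\quad
\hat X=\begin{pmatrix}0&X\\X&0\end{pmatrix},\quad
\Gamma=\Gamma_1\oplus\Gamma_2,\quad
Y=\hat\sM+\mathrm iEE^\dagger+\mathrm i\xi' I ,
\]
with $\xi'>0$ and $E$ acting on both halves. Then $\hat\sM\Gamma=E\hat X$ and
$\|Y^{-1}\|\le1/\xi'$. For a unit vector $v$, let $u=(\hat X+\mathrm i)^{-1}v$
and $e=\Gamma u-Y^{-1}Ev$. Then $Ye=\mathrm i\xi'\Gamma u$. The imaginary part of
$\langle e,Ye\rangle$ gives
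\[
\|E^\dagger e\|^2+\xi'\|e\|^2\le\xi'\|e\|\,\|\Gamma u\| .
\]
Since $g(X)\le1+X^2$, we have $\|\Gamma u\|^2\le\chi_m$. Hence
$\|u-E^\dagger Y^{-1}Ev\|^2\le\xi'\chi_m/4$.

With an inverse-polynomial $\xi'$, inverting $Y$ therefore gives an accurate
block encoding of $(\hat X+\mathrm i)^{-1}$. Its off-diagonal block is
$X/(1+X^2)$. Summing over $|q|\le Q_m$ gives a block encoding of
\[
\sum_{|q|\le Q_m}\frac{2^{-q}\sH_m}{1+4^{-q}\sH_m^2}.
\]
This matrix has the same sign as $\sH_m$. Its eigenvalues have modulus at least
$2/5$, because each eigenvalue $\lambda$ of $\sH_m$ has $1\le2^{-q}|\lambda|\le2$
for some $q$ in the range. The sign circuit of \cite{GSLW} now applies.
\end{IEEEproof}

We next express the square-root measurement through a polar decomposition, as in
\cite{QR}.

\begin{lemma}\label{lem:pgm}
Let $W$ have constant output dimension, and let the nonzero eigenvalues of its
average output be at least $2^{-\Lambda_0}$. Then the square-root measurement of
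each node of the tree in Appendix~\ref{app:polar} can be implemented to accuracy
$\xi$ with size $\poly(2^{t_0},\Lambda_0,1/\xi)$.
\end{lemma}
\begin{IEEEproof}
We claim that each node has an invertible $A$ and diagonal $P_0,P_1\ge0$ with
\[
P_0+P_1=I,\qquad\tfrac12\rho_x=A^\dagger P_xA .
\]
At the root, restrict to the support of $\bar\rho$. Take $A=\bar\rho^{1/2}$ and
$P_x=\frac12\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$, and work in an eigenbasis of
$P_0$.

A child uses $r\in\{1,2\}$ copies of its parent, with uniform inputs $\mathbf x$.
Its own input $z$ and its new classical output $s$ have some conditional law
$\pi(z,s|\mathbf x)$. Omit values of $s$ that never occur. With $P_{\mathbf x}$
the tensor product of the $P_{x_i}$, put
\[
O_z=\sum_{\mathbf x,s}\pi(z,s|\mathbf x)\,P_{\mathbf x}\otimes\ketbra ss,
\qquad K=(O_0+O_1)^{1/2}.
\]
For $\tilde V^-$ there is no new output, and $K=I$. For the other children
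$\pi(s|\mathbf x)\ge2^{-k}$, for the following reasons. In $\tilde V^+$, the bit
$s=u_1$ differs from $x_1\oplus x_2$ with probability $2^{1-k}(1-2^{-k})$. In
$V^{(l)}$, each bit value of $s$ has probability at least
$2^{1-l}2^{l-1-k}$, and $\bot$ has probability at least $1/2$ if $l>1$. Thus
$2^{-k/2}\le K\le1$. This bound is the purpose of the splitting. The claim holds
for the child with $A'=K(A^{\otimes r}\otimes I)$ and $P'_z=K^{-2}O_z$.

An entry of $P'_z$ is computed from at most two entries of $P_0$ by $O(1)$
arithmetic operations. The denominator is at least $2^{-k}$, and it is $1$ for
$\tilde V^-$. Errors grow by $2^{O(t)}$ along a path. So all entries of $K$ and
$P_x$ can be computed to $b$ bits with size $\poly(2^{t_0},b)$.

Since $\bar\rho=A^\dagger A$, the square-root measurement has elements
$\mathsf U^\dagger P_x\mathsf U$, where $\mathsf U=A(A^\dagger A)^{-1/2}$. It is
performed by applying $\mathsf U$, measuring in the computational basis, and
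tossing a coin with the bias given by $P_0$.

To apply $\mathsf U$, add a flag qubit at the root and put
$\sH_0=\ketbra10\otimes A+\ketbra01\otimes A^\dagger$. Follow the path to the
node as in Lemma~\ref{lem:sign}. Let $K_i$ act as $K$ when all flags are $1$, and
as the identity otherwise. By induction, the subspace where all flags are equal
is invariant, and there
$\sH_m=\ketbra{\mathbf1}{\mathbf0}\otimes A+\ketbra{\mathbf0}{\mathbf1}\otimes
A^\dagger$. Hence $\sgn\sH_m$ maps $\ket{\mathbf0}\otimes v$ to
$\ket{\mathbf1}\otimes\mathsf Uv$. Finally,
$\prod_i2\kappa_i\le2^{3t/2}=2^{O(t_0)}$, so Lemma~\ref{lem:sign} applies.
\end{IEEEproof}

\section{Compression and sampling lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:comp}]
Let $W$ be the channel $x\mapsto(x\oplus U,B)$. It has $I(W)=1-H(U|B)$ and
average output $\frac I2\otimes\rho^B$. Let $N_0=2^{3t_0}$ be the largest power
of $8$ not exceeding $\sqrt N$, and build the tree of Appendix~\ref{app:polar}.

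\textbf{A channel code.}
Give a node of weight $w$ an input string of length $wN_0\ge2^{2t_0}$. The inputs
of the children determine the input of the parent: Ar\i kan's transform gives the
bits $x'$, and then $x=x'\oplus e_1\cdots e_k$. Conversely, the parent's input and
the bits $e_l$ determine the inputs of the children. Choosing all leaf inputs
uniformly is therefore the same as choosing the root input uniformly and drawing
fresh uniform bits $e_l$ at each internal node. In that case, by induction from
the root, each node sees $wN_0$ independent uses of its channel with uniform
inputs.

At a good leaf, use an extended BCH code of length $wN_0$ that corrects
$\lceil4\delta wN_0\rceil$ errors. It has rate $1-O(\delta t_0)$ and a
polynomial-time decoder. At a bad leaf, use the zero word. Add an independent
uniform string, known to the decoder, at every leaf. By \eqref{eq:good}, the code
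carries $N_1\ge N_0(I(W)-2^{-\Omega(t_0)})$ bits. We may assume $N_1\le N_0$.

The decoder traverses the tree depth first, taking children in the order
$\tilde V^-,\tilde V^+,V^{(1)},\dots,V^{(k)}$. When it reaches a node, the earlier
leaves determine all the added classical outputs of that node. At a good leaf it
applies Lemma~\ref{lem:pgm} with $\xi=\delta$ to each use, subtracts the known
string, and runs the BCH decoder. These operations together form one decoder in
the sense of Lemma~\ref{lem:seq}, so only the decoded word is measured.

On the undisturbed state, the $wN_0$ guesses are wrong independently, each with
probability at most $2\delta$. By the Chernoff bound, the leaf fails with
probability at most $\exp(-2\delta wN_0/3)\le\exp(-2^{t_0}/2)$. By
Lemma~\ref{lem:seq}, every message has error at most
$2^{O(t_0)}\exp(-2^{t_0}/2)$, averaged over the added strings.

\textbf{Conversion to compression.}
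Reductions of this type are standard; see \cite{GGWK}. Cut $U^N$ into blocks
$U(1),\dots,U(b)$ of length $N_0$, and output any leftover bits unchanged. Let
$\operatorname{Enc}_i$ be independent copies of the channel encoder. Put $m_1=0$
and
\[
s_i=\operatorname{Enc}_i(m_i)\oplus U(i),\qquad
m_{i+1}=\text{the first $N_1$ bits of }s_i .
\]
Output $m_{b+1}$ and the last $N_0-N_1$ bits of each $s_i$. The total length is
at most $NH(U|B)+O(N^{1-c})$.

The decoder works backwards. Knowing $m_{i+1}$, it knows $s_i$. The message $m_i$
is independent of block $i$ and of $\operatorname{Enc}_i$. So $s_i$ and the
quantum systems of block $i$ are the output of $W^{\otimes N_0}$ on input
$\operatorname{Enc}_i(m_i)$. The decoder recovers $m_i$, and hence $U(i)$. A union
bound over the blocks gives the stated error. Fix the added strings so that this
bound holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:samp}]
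Round the law of $(U,Y)$ to rationals at accuracy $2^{-N}$. By using blocks of
length about $\sqrt N$ and sampling leftover symbols directly, we may assume that
$N=2^m$. Let $S^N$ be the polar transform of $U^N$, and put
\[
\Delta_i=\mathbb E\,\big|2\Pr(S_i=0\mid S^{i-1},Y^N)-1\big| .
\]
These are the values of $\Delta$ for the $2^m$ channels obtained from
$x\mapsto(x\oplus U,Y)$ by $m$ Ar\i kan steps without splitting.

Let $F$ output the bits $S_i$ with $\Delta_i\le2^{-N^{c_2}}$, for a small
absolute constant $c_2$. The sampler sets these bits to their prescribed values.
It draws each other bit from its conditional law, which the successive
cancellation recursion \cite{Arikan} computes in polynomial time. If the
condition has probability zero, it chooses the bit arbitrarily. Replacing one
conditional law at a time bounds the total variation error by $N2^{-N^{c_2}}$, up
to rounding.

It remains to count the bits. By \eqref{eq:ratios} and \eqref{eq:beta}, the mean
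of $\Psi^\beta$ after $m_1$ steps is at most $(1-\gamma)^{m_1}$. By Markov's
inequality, for some absolute $c_1\in(0,1)$, all but a fraction $2^{-c_1m_1}$ of
these channels have $\min\{Z,\Delta\}\le2^{-c_1m_1}$. For classical channels
$1-I\le Z$, and the mean of $1-I$ is $H(U|Y)$. So a fraction at least
$H(U|Y)-2\cdot2^{-c_1m_1}$ have $\Delta\le2^{-c_1m_1}$.

Take $m_2=\lfloor c_1m/4\rfloor$ and $m_1=m-m_2$. A minus step squares $\Delta$,
and a plus step at most doubles it. After $m_2$ further steps, of which $j$ are
minus steps, such a channel has
\[
\Delta\le\big(2^{m_2-c_1m_1}\big)^{2^j}\le2^{-2^j}
\]
for large $m$. All but a fraction $e^{-m_2/18}$ of the continuations have
$j\ge m_2/3$. Thus $F$ has at least $NH(U|Y)-O(N^{1-c})$ bits.
\end{IEEEproof}

\end{document}
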